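# A short proof of the consistency of the Robbins–Monro algorithm under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the almost complete convergence rate stated by Dahmani and Ait Saidi for the scalar Robbins–Monro algorithm with steps $a/n$ and strongly mixing errors, using only their assumptions. The rescaled error is dominated by a reflected random walk, whose moments are bounded by convexity and Davydov's covariance inequality.

**Mathematics Subject Classification:** 62L20, 60F15.

**Key words:** stochastic approximation, strong mixing, almost complete convergence, reflected random walk.

## 1 Introduction

Stochastic approximation began with the following question of Robbins and Monro [15]. How can one locate the root $\theta$ of an equation

$$R(x)=0 \tag{1}$$

when every evaluation of the real function $R$ carries a centred random error? They proposed a recursive estimator $(X_n)_n$ and proved its convergence in mean square. Blum [3] obtained convergence with probability one.

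For dependent errors, Borodin [4] studied convergence, asymptotic normality and moments under mixing conditions, and Ruppert [16] represented the algorithm as a weighted average of the errors. More recently, Chandak, Yadav, Özgür and Bambos [5] bounded moments of order at most two for heavy-tailed or long-range dependent errors, by subtracting an averaged noise from the iterates.

Dahmani and Ait Saidi [6, Theorem 1] considered steps $a/n$ and a function satisfying $0<m\le R(x)/(x-\theta)\le M$, with $0<aM<1/2$. For errors whose tails and $\alpha$-mixing coefficients decay at sufficiently fast polynomial rates, they stated the almost complete ($a.co.$) rate $\sqrt{n^{-am}\log n}$. Their argument expands the error into random products, bounds these products from both sides, splits a covariance sum at a chosen lag, and tunes the parameters of Rio's Fuk–Nagaev inequality [14]. The same scheme is applied to Mann's iteration in [1]. We know of no other proof of their theorem, and one assertion used in that proof fails for nonlinear $R$ (Remark 2).

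The contribution of this note is a short proof of the whole theorem. A one-line induction dominates the rescaled error by a random walk reflected at zero, in which $R$ no longer appears. One moment of this walk is then bounded directly, and Markov's inequality concludes. The only fact quoted about mixing is Davydov's bound on the covariance of two random variables, a form of which is already an auxiliary tool in [6]. No exponential, moment or maximal inequality for dependent sums is invoked. The proof also removes the logarithm and two of the hypotheses.

The reflected walk is Lindley's recursion [12]. A reflected recursion also appears in the study of the stochastic subgradient method in [2, Appendix C.2]. Bounding a moment by telescoping twice is an idea of Rio [14, Chapter 2], developed in [8, Proposition 4] and [9]; see also [13] for the running maximum of a mixing walk. We apply it to the reflected walk. Taking the tangent at the end of each step lets us dispense with the Taylor remainder and the induction in the proofs of [8] and [9].

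## 2 Algorithm and asymptotic study

Let $(\xi_n)_{n\ge1}$ be centred real random variables on $(\Omega,\mathcal F,P)$, not necessarily stationary. Their mixing coefficients are, for $n\ge 0$,

$$\alpha(n)=\sup\big\{|P(A\cap B)-P(A)P(B)| :\ j\ge1,\ A\in\sigma(\xi_i,\,i\le j),\ B\in\sigma(\xi_i,\,i\ge j+n)\big\}.$$

Given a Borel function $R$ with $R(\theta)=0$ and a constant $a>0$, the algorithm is

$$X_{n+1}=X_n-\frac an\big(R(X_n)+\xi_n\big),\qquad n\ge1. \tag{2}$$

These are the steps used in [6]; see formulas (14) and (24) there. The notation $Y_n=O(u_n)$ $a.co.$ means that $\sum_n P[|Y_n|>\varepsilon u_n]<\infty$ for some $\varepsilon>0$.

The assumptions below keep the labels they have in [6].

**H1:** $|X_1-\theta|\le H$ for a constant $H>0$.

**H2:** For all $x\neq\theta$,
$$0<m\le \frac{R(x)}{x-\theta}\le M<\infty .$$

**H4:** There are $p>2$ and $K>0$ such that $P[|\xi_i|>t]\le Kt^{-p}$ for all $i\ge1$ and $t>0$.

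**H5:** There are $d\ge1$ and $b>0$ such that $\alpha(n)\le dn^{-b}$ for all $n\ge1$.

**H6:** For some $\delta>0$,
$$\frac{4b+p(3-b)}{(b+1)p}+\delta\le am-1 .$$

In [6] one has $K=1$. We need (H4) only for the single exponent $p$ that occurs in (H6). Assumption (H3) and condition (12) of [6] are not needed.

We shall use Davydov's inequality ([7]; see [10, Corollary A.2] for this constant). Let $j\le k$, and let $u,s>1$ satisfy $1/u+1/s<1$. If $D\in L^u$ is a function of $\xi_1,\dots,\xi_j$ and $\xi_k\in L^s$, then, since $\xi_k$ is centred,

$$|E(D\,\xi_k)|\le 8\,\alpha(k-j)^{1-1/u-1/s}\,\|D\|_u\,\|\xi_k\|_s . \tag{3}$$

**Theorem 1.** *Assume (H1), (H2), (H4), (H5) and $0<aM<\frac12$. Then*

$$\|X_{n+1}-\theta\|_r=O(n^{-am})\qquad\text{for every } r>2 \text{ such that } \frac1r>\frac1b+\frac1p. \tag{4}$$

*If (H6) also holds, then $\sum_n P\big[|X_{n+1}-\theta|>\varepsilon n^{-am/2}\big]<\infty$ for every $\varepsilon>0$. In particular,*

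$$X_{n+1}-\theta=O\left(\sqrt{\frac{\log n}{n^{am}}}\right)\quad a.co. \tag{5}$$

**Proof.** Put $\mu=am<\frac12$. The letter $C$ denotes constants that do not depend on $n$, $j$ or $k$.

*Step 1: comparison with a reflected walk.* Set

$$U_n=(n+1)^{\mu}(\theta-X_{n+1}),\qquad w_n=\frac{a(n+1)^\mu}{n}.$$

The weights $w_n$ decrease, and $\sum_n w_n^2<\infty$. By (H2), $R(X_n)=c_n(X_n-\theta)$ with $c_n\in[m,M]$, so (2) becomes

$$U_n=\rho_nU_{n-1}+w_n\xi_n,\qquad 0\le\rho_n=\Big(1+\frac1n\Big)^{\mu}\Big(1-\frac{ac_n}{n}\Big)\le e^{\mu/n}e^{-\mu/n}=1 .$$

Define

$$L_0=H,\qquad L_n=\max(L_{n-1}+w_n\xi_n,\,0). \tag{6}$$

Then $U_n\le L_n$ for all $n$. Indeed $U_0\le L_0$ by (H1), and $U_{n-1}\le L_{n-1}$ gives $\rho_nU_{n-1}\le\rho_nL_{n-1}\le L_{n-1}$, whence $U_n\le L_n$.

In the same way, $-U_n$ is dominated by the walk (6) built from the errors $-\xi_n$, which satisfy the same assumptions. To prove (4), it is therefore enough to show that $\sup_n\|L_n\|_r<\infty$.

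*Step 2: the moment of the walk.* Let $r$ be as in (4). Choose $s$ with $\frac1p<\frac1s<\frac1r-\frac1b$, and put $\kappa=\frac1r-\frac1s$. Since $r<s<p$ and $b\kappa>1$, (H4) and (H5) give

$$\sup_i\|\xi_i\|_r\le\sup_i\|\xi_i\|_s<\infty,\qquad \sum_{i\ge0}\alpha(i)^\kappa<\infty .$$

Fix $n$ and let $N=\max_{0\le k\le n}\|L_k\|_r$, so that $H\le N<\infty$. By convexity of $x\mapsto x^r$,

$$L_k^r-L_{k-1}^r\le rL_k^{r-1}(L_k-L_{k-1})=rL_k^{r-1}w_k\xi_k . \tag{7}$$

The equality holds because either $L_k=0$ or $L_k-L_{k-1}=w_k\xi_k$.

Write $L_k^{r-1}=H^{r-1}+\sum_{j=1}^kD_j$, where $D_j=L_j^{r-1}-L_{j-1}^{r-1}$. Sum (7) from $k=1$ up to an index at which $N$ is attained, and take expectations. As $E\xi_k=0$, we get

$$N^r\le H^r+r\sum_{1\le j\le k\le n}w_k\,|E(D_j\xi_k)| . \tag{8}$$

Since $|L_j-L_{j-1}|\le w_j|\xi_j|$, the mean value theorem gives $|D_j|\le(r-1)(L_j+L_{j-1})^{r-2}w_j|\xi_j|$. By Hölder's inequality,

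$$\|D_j\|_{r/(r-1)}\le (r-1)(2N)^{r-2}w_j\|\xi_j\|_r .$$

The variable $D_j$ is a function of $\xi_1,\dots,\xi_j$, so (3) with $u=r/(r-1)$ yields

$$|E(D_j\xi_k)|\le CN^{r-2}w_j\,\alpha(k-j)^\kappa .$$

Insert this in (8), use $w_k\le w_j$ and $H\le N$, and divide by $N^{r-2}$:

$$N^2\le H^2+C\sum_{j\ge1}w_j^2\sum_{i\ge0}\alpha(i)^\kappa .$$

The right-hand side is finite and independent of $n$. This proves (4).

*Step 3: the rate.* Adding $1$ to both sides of (H6) gives

$$\frac12>\mu>\frac{4(b+p)}{(b+1)p}=\frac{4b}{b+1}\Big(\frac1b+\frac1p\Big).$$

In particular $\frac12>\frac4{b+1}$, so $b>7$ and $\mu>3\big(\frac1b+\frac1p\big)$. Hence (4) applies with $r=3/\mu$, and by Markov's inequality,

$$P\big[|X_{n+1}-\theta|>\varepsilon n^{-\mu/2}\big]\le C\varepsilon^{-r}n^{-r\mu/2}=C\varepsilon^{-r}n^{-3/2}.$$

This is summable, and (5) follows because $\log n\ge1$ for $n\ge3$. $\square$

**Remark 1.** Under the assumptions of (4), one has

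$$X_{n+1}-\theta=O(n^{-\beta})\quad a.co.\qquad\text{whenever } 0<\beta<am-\frac1b-\frac1p . \tag{9}$$

To see this, apply Markov's inequality with any $r$ such that $\frac1b+\frac1p<\frac1r<am-\beta$.

The exponent $am$ in (4) cannot be increased in general. If $R(x)=m(x-\theta)$ and $X_1\ne\theta$ is deterministic, then $EX_{n+1}-\theta=(X_1-\theta)\prod_{k\le n}(1-am/k)$, which has exact order $n^{-am}$.

**Remark 2.** In [6], the Fuk–Nagaev inequality is applied to the variables

$$Z_i=\frac ai\,\xi_i\prod_{k\le i}\Big(1-\frac{ac_k}{k}\Big)^{-1},$$

whose mixing coefficients are asserted to be at most those of $(\xi_i)_i$. This can fail, because the $c_k$ depend on earlier errors.

For example, take $\theta=0$, $X_1=a$ and $m<M$, with $R(x)=Mx$ for $x\ge0$ and $R(x)=mx$ for $x<0$. Let the $\xi_i$ be independent symmetric signs. Then $X_2=a(1-aM-\xi_1)$ has the sign of $-\xi_1$. Thus $|Z_2|$ determines $c_2$, hence $\xi_1$, hence $Z_1$. The variables $Z_1$ and $Z_2$ are therefore dependent, although $\alpha(1)=0$. The proof above uses the mixing property of the errors alone.

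**Application. Regression with autoregressive errors.**

Consider the example proposed in [6], in which a regression function $R$ is observed with stationary Gaussian errors

$$\xi_i=\phi\,\xi_{i-1}+v_i,\qquad|\phi|<1,$$

where $(v_i)_i$ is a Gaussian white noise. For a stationary Gaussian sequence, $\alpha(n)$ is at most the largest correlation between linear functions of the past and of the future at distance $n$ [11]. Here that correlation is $|\phi|^n$, so (H5) holds for every $b$. Assumption (H4) holds for every $p$, with a suitable $K$. Under (H1), (H2) and $0<aM<\frac12$, formula (9) therefore gives $X_{n+1}-\theta=O(n^{-\beta})$ $a.co.$ for every $\beta\in\,]0,am[$.

## References

[1] H. Arroudj, I. Arab, A. Dahmani, Strongly mixed random errors in Mann's iteration algorithm for a contractive real function, arXiv:1701.08737 (2017).

[2] G. Beretta, T. Cesari, R. Colomboni, A. Paudice, Sharp last-iterate bounds for the stochastic subgradient method, arXiv:2611.27922 (2026).

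[3] J.R. Blum, Approximation methods which converge with probability one, Ann. Math. Statist., 25 (1954), 382–386.

[4] A.N. Borodin, A stochastic approximation procedure in the case of weakly dependent observations, Theory Probab. Appl., 24 (1979), 34–52.

[5] S. Chandak, A.K. Yadav, A. Özgür, N. Bambos, Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis, arXiv:2603.19648 (2026).

[6] A. Dahmani, A. Ait Saidi, Consistency of Robbins Monro's algorithm within a mixing framework, Bull. Soc. Roy. Sci. Liège, 79 (2010), 131–140.

[7] Yu.A. Davydov, Convergence of distributions generated by stationary stochastic processes, Theory Probab. Appl., 13 (1968), 691–696.

[8] J. Dedecker, P. Doukhan, A new covariance inequality and applications, Stochastic Process. Appl., 106 (2003), 63–80.

[9] J. Dedecker, F. Merlevède, Moment bounds for dependent sequences in smooth Banach spaces, arXiv:1404.0563 (2014).

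[10] P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.

[11] A.N. Kolmogorov, Yu.A. Rozanov, On strong mixing conditions for stationary Gaussian processes, Theory Probab. Appl., 5 (1960), 204–208.

[12] D.V. Lindley, The theory of queues with a single server, Proc. Cambridge Philos. Soc., 48 (1952), 277–289.

[13] E. Rio, A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws, Ann. Probab., 23 (1995), 918–937.

[14] E. Rio, Théorie asymptotique des processus aléatoires faiblement dépendants, Mathématiques & Applications, 31, Springer, Berlin, 2000.

[15] H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statist., 22 (1951), 400–407.

[16] D. Ruppert, Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise, Ann. Probab., 10 (1982), 178–187.
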